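# Limits of Instrumental Factor Models for Functional Data with Idiosyncratic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the instrumental factor model of Kim and Kim (2023) can be estimated when the error curves are cross-sectionally dependent. For scalar data, a bounded error covariance lets a projection on characteristics remove the errors. For curves it does not, and we give an example in which functional projected PCA is inconsistent with fixed $T$. We then derive minimax rates for the factors and the loadings, for Gaussian errors, one characteristic on a regular grid, and $T\le N$. If the errors are merely idiosyncratic and the loading curves are arbitrary, no estimator has a better worst-case rate for the factors than ordinary PCA, even when the characteristic explains the loadings fully. With strong instruments, any positive smoothness along the curve restores the rate $1/N$, but the curve argument then counts as an extra dimension for the loadings. Under the assumptions of Kim and Kim themselves, with one factor, the same design, $T\le N$ and no unexplained loading, the minimax squared error for $\kappa$-smooth loadings is $(NT)^{-\kappa/(\kappa+1)}$. This is faster than their stated rate and slower than the rate for independent curves. For fixed $T$, their estimator does not attain it.

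## 1 Introduction

Approximate factor models separate a large panel into a common component and an idiosyncratic component. Following Chamberlain and Rothschild (1983), a component is idiosyncratic if the eigenvalues of its covariance stay bounded as the number of units $N$ grows. Tavakoli et al. (2021) carried this definition over to panels of curves. Principal component analysis (hereafter, PCA) recovers the factors in both settings, but in general it also needs a long time horizon $T$ (Bai, 2003).

Observed characteristics can replace a long horizon. Building on the characteristics-based model of Connor et al. (2012), Fan et al. (2016) project the data on functions of the characteristics before applying PCA, and obtain consistency for fixed $T$. Kim and Kim (2023; hereafter, KK) extend this method to curves, under the name FPPCA, and state the same kind of guarantee.

The scalar argument is that a projection of rank $J$ retains $O(J)$ of the $O(N)$ total error variance. When the same matrix acts on curves, it has infinite rank. Consider an error curve that is shared by $n$ units and consists of $n$ independent pieces. Its covariance operator has norm of order one, so it is idiosyncratic, yet averaging over the units does not reduce it. Temperature anomalies, as in KK's application, suggest such a structure: they cover large regions and last a few days.

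We show that this difference changes what any estimator can achieve. Let $\kappa$ and $\nu$ be the smoothness of the loadings in the characteristic and along the curve. Let $\Delta\in[1,N]$ measure how many units can share an error curve, so that $\Delta=1$ covers independent units and $\Delta=N$ allows all idiosyncratic errors. We consider Gaussian errors, one gridded characteristic, $\kappa\ge1$ and $T\le N$. With strong instruments that explain the loadings fully, our results give the following minimax squared errors.

| Dependence | Smoothness along the curve | Factors | Loadings |
|---|---|---|---|
| $\Delta=1$ | any $\nu\ge0$ | $1/N$ | $(NT)^{-2\kappa/(2\kappa+1)}$ |
| $\Delta=N$ | $\nu=\kappa$ | $1/N$ | $(NT)^{-\kappa/(\kappa+1)}$ |
| $\Delta=N$ | $\nu=0$ | $1/N+1/T^2$ | $1/T$ |

The first row is the scalar behavior. The last row consists of the rates of PCA without instruments. The theorems cover all intermediate cases and, for the factors, weak instruments. We also obtain the exact loading rate under KK's own assumptions, and the instrument strength needed to find the number of factors.

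Fan et al. (2016) and KK give upper bounds only. Zhu (2019) proves lower bounds for scalar factor models with independent errors. Cai and Yuan (2011) and Reimherr et al. (2019) study mean estimation and function-on-scalar regression with independent curves, where the curve argument has no nonparametric cost once the curves are densely observed. We are not aware of earlier lower bounds for the instrumental model with cross-sectionally dependent curves.

Several of our tools are known. The loading exponents are those of Stone (1982) in one and two dimensions; our contribution is to determine which dimension applies. We use Assouad's method (Tsybakov, 2009), a one-sided perturbation bound in the spirit of Cai and Zhang (2018), and the classical trade between a low-rank component and an unknown error covariance (Anderson and Rubin, 1956). Estimating factors from a few prespecified weights is the idea of Fan and Liao (2022).

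Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

**Notation and Preliminaries:** Let $\mathcal H=L^2[0,1]$ and $\mathcal H_N=\mathcal H^N$. For $w\in\mathbb R^N$ and $e\in\mathcal H$, the element $w\otimes e\in\mathcal H_N$ has entries $w_ie$. An $N\times T$ matrix of curves is an operator from $\mathbb R^T$ to $\mathcal H_N$. We write $A^*$ for the adjoint, $\|A\|$ for the Hilbert–Schmidt norm, $\|A\|_\infty$ for the operator norm, and $\sigma_k(A)$ for the $k$-th singular value. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ depend only on $K,\kappa,\nu$ and other quantities declared fixed.

## 2 Instrumental Factor Model

### 2.1 Model

We observe the curves
$$y_{it}(r)=\sum_{k=1}^K\{g_k(X_i,r)+\gamma_{ik}(r)\}f_{tk}+\varepsilon_{it}(r),\qquad i\le N,\ t\le T.$$
In matrix form, $Y=\Lambda F'+\varepsilon$ with $\Lambda=G+\Gamma$ and $F'F/T=I_K$. Unless stated otherwise, $K<T\le N$ and $X_i=(i-1/2)/N$. A grid is natural when the characteristic is a location.

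The losses are
$$\ell_F=\min_O\frac1T\|\widehat F-FO\|^2,\qquad \ell_G=\min_O\frac1N\|\widehat G-GO\|^2,$$
where $O$ ranges over orthogonal matrices. Their square roots satisfy the triangle inequality. We call $R$ the *minimax rate* over a class if two statements hold:

- some estimator has loss $O_p(R)$ uniformly over the class;
- every estimator has loss at least $cR$, with probability at least $c$, at some member of the class.

### 2.2 Estimation

FPPCA takes a projection matrix $P$ built from the characteristics. The columns of $\widehat F/\sqrt T$ are the $K$ leading eigenvectors of $Y^*PY$, and $\widehat G=PY\widehat F/T$.

Our estimators also project along the curve. Let $d=\lceil\max(\kappa,\nu)\rceil$. For $J\le N$, let $P_J$ project $\mathbb R^N$ on the grid values of piecewise polynomials of degree at most $d$ on $J$ equal intervals. In particular $P_N=I$. Let $Q_m$ be the corresponding projection in $\mathcal H$ with $m$ intervals, and let $Q_\infty=I$. For $0<z\le 2$, put
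$$\Pi_z=P_J\otimes Q_m,\qquad J=\min\{N,\lceil z^{-1/\kappa}\rceil\},\qquad m=\lceil z^{-1/\nu}\rceil,$$
with $m=\infty$ if $\nu=0$.

Given the instrument strength $\theta$, the columns of $\widehat F/\sqrt T$ are the $K$ leading eigenvectors of $Y^*\Pi_{\theta/4}Y$. Given a target accuracy $\zeta$, we set
$$\widehat G=\Pi_\zeta Y\widehat F/T. \tag{1}$$

## 3 Asymptotic Theory

### 3.1 Idiosyncratic Errors and FPPCA

We begin with the conditions.

**Assumption 3.1 (Idiosyncratic errors).** The errors are centered and jointly Gaussian. For all nonrandom $v_t\in\mathcal H_N$, $w\in\mathbb R^N$ and unit $a\in\mathbb R^T$:

(i) $E(\sum_t\langle v_t,\varepsilon_t\rangle)^2\le\sum_t\|v_t\|^2$.

(ii) $E\|\sum_ta_t\varepsilon_{it}\|^2\le1$ for every $i$.

(iii) $E\|\sum_{i,t}w_ia_t\varepsilon_{it}\|^2\le\Delta|w|^2$, where $1\le\Delta\le N$.

Condition (i) is the usual definition of idiosyncrasy, and (ii) bounds the size of each unit's error. Condition (iii) follows from (ii) when $\Delta=N$. For scalar data, (i) implies (ii) and (iii) with $\Delta=1$, so the parameter $\Delta$ is specific to curves.

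**Assumption 3.2 (Loading components).** Let $\kappa\ge1$, $\nu\ge0$ and $0\le\rho\le1$.

(i) $F$ is nonrandom, $\|G\|^2\le N$, and $\sigma_K(G)\ge\theta\sqrt N$.

(ii) $\|G-P_JG\|\le\sqrt NJ^{-\kappa}$ and $\|G-Q_mG\|\le\sqrt Nm^{-\nu}$ for all $J\le N$ and $m\ge1$.

(iii) $\Gamma$ is centered and independent of $\varepsilon$, and $\sup_{i,k,r_1,r_2}\sum_q|E\gamma_{ik}(r_1)\gamma_{qk}(r_2)|\le\rho$.

Condition (ii) is smoothness in mean square. When $\nu=0$, it places no restriction on the curves. We write $\mathcal M_K(\theta)$ for the class defined by Assumptions 3.1 and 3.2. Throughout, $0<\theta\le\theta_0$, where $\theta_0<1$ is a small constant fixed in Lemma B.4. The instruments are *strong* when $\theta=\theta_0$.

The next assumption restates KK's Assumptions 3.1–3.6 for one factor, our design, and the cosine sieve. This sieve is bounded and orthogonal on the grid, so it meets their conditions on basis functions. Gaussianity is not required.

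**Assumption 3.3 (Conditions of KK).** Let $K=1$, $\kappa\ge2$ and $0\le\rho\le1$. The constants below are fixed, with lower bounds small enough and upper bounds large enough.

(i) $c_{\min}\le\|G\|^2/N\le c_{\max}$, and $g$ is Hölder of order $\kappa$ on $[0,1]^2$ with a fixed constant. Its expansion in the first $J$ functions $\cos((j-1)\pi x)$ has bounded coefficients and squared uniform error $O(J^{-\kappa})$.

(ii) $\Gamma$ is centered and satisfies the inequality in Assumption 3.2(iii).

(iii) $\varepsilon$ is centered and independent of $F$. The process $(f_t,\varepsilon_t)$ is strictly stationary and exponentially $\alpha$-mixing, with pointwise exponential tails. We read the tail bounds up to a multiplicative constant, so that $f_t=\pm1$ is allowed.

(iv) With all integrals over $(r_1,r_2)\in[0,1]^2$,
$$\max_i\sum_q\iint|E\varepsilon_{it}(r_1)\varepsilon_{qt}(r_2)|\le M,\qquad \frac1{NT}\sum_{i,q,t,s}\iint|E\varepsilon_{it}(r_1)\varepsilon_{qs}(r_2)|\le M, \tag{2}$$
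$$\max_i\frac1{NT}\sum_{q,q',t,s}\iint\big|\mathrm{cov}[\varepsilon_{it}(r_1)\varepsilon_{qt}(r_2),\,\varepsilon_{is}(r_1)\varepsilon_{q's}(r_2)]\big|\le M. \tag{3}$$

**Proposition 3.1.** *Let $K=1$, $g\equiv1$ and $\Gamma=0$, and let the $f_t$ be independent random signs. Fix $T\ge3$. Apply FPPCA with any projection $P$ that is independent of the errors and reproduces constants.*

*(a) There is one infinite array of errors that satisfies Assumption 3.1 with $\Delta=N$, and all of Assumption 3.3 except (3), for which $\ell_F\ge c$ with probability tending to one.*

*(b) There are errors, with a law depending on $N$, that satisfy all of Assumption 3.3 and for which $\ell_G\ge(1-o_p(1))/(T\sqrt N)$.*

In (a), the cross-covariance operators are summable over units in every Schatten norm of order $p>1$. The summability conditions of Tavakoli et al. (2021) and Li et al. (2023), which use the operator and Hilbert–Schmidt norms, therefore do not protect FPPCA.

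KK's Theorem 3.1 states that $\ell_G=O_p(J/N^2+J/(NT)+J^{1-\kappa}+J\rho/N)$. For $\kappa=3$, $J\asymp N^{1/3}$ and $\rho=0$, this is $O_p(N^{-2/3})$. By (b), that bound does not hold uniformly under its assumptions.

The gap is in their Lemma C.1. It uses summability of the diagonal integral $\int|E\varepsilon_{it}(r)\varepsilon_{qt}(r)|dr$, which (2) does not imply. For fixed $T$, the diagonal condition gives $\Delta=O(1)$. The next results show how far it can be relaxed.

### 3.2 Factors and Loadings

Define the effective number of instruments and the critical strength by
$$D(\theta)=\min\{N,\ \Delta\,\theta^{-1/\kappa},\ \theta^{-1/\kappa-1/\nu}\},$$
$$\theta_*^2=\min\Big\{\frac1T,\ \Big(\frac{\Delta}{NT}\Big)^{\frac{2\kappa}{2\kappa+1}},\ (NT)^{-\frac{2}{2+1/\kappa+1/\nu}}\Big\}.$$
In both minima, the last entry is omitted if $\nu=0$. Then
$$D(\theta_*)=NT\theta_*^2,\qquad N^{-2}\le\theta_*^2\le1. \tag{4}$$

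**Theorem 3.1.** *The minimax rate for $\ell_F$ over $\mathcal M_K(\theta)$ is*
$$R_F=\min\Big\{1,\ \frac1{N\theta^2}+\Big(\frac{D(\theta)}{NT\theta^2}\Big)^2\Big\},$$
*and the estimator of Section 2.2 attains it. The lower bound already holds with $\Gamma=0$ and stationary errors that satisfy (2).*

The second term resembles the squared many-instrument bias of Bekker (1994). The theorem shows that no bias correction can remove it over this class. It also shows that uniform consistency is possible exactly when $\theta^2/(\theta_*^2+1/N)\to\infty$, which settles the weak-instrument threshold for the class.

**Corollary 3.1.** *Suppose that the instruments are strong. If $\nu>0$, the minimax rate for $\ell_F$ is $1/N$ for every $\Delta$. If $\nu=0$, it is*
$$\frac1N+\Big(\frac{\Delta}{NT}\Big)^2.$$
*In the latter case, the rate is $1/N$ exactly when $\Delta=O(T\sqrt N)$. For fixed $T$, uniform consistency is possible exactly when $\Delta=o(N)$. For $\Delta=N$, ordinary PCA is minimax.*

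Smoothness is only one way to restrict the curves. The next theorem identifies exactly which restrictions suffice when the dependence on the characteristic is known. It holds for any nonrandom design.

**Theorem 3.2.** *Fix $T\ge2$. Let $K=1$, $\Gamma=0$ and $g(X_i,r)=w_ib(r)$, where $w$ is known, $|w_i|\le1$ and $|w|^2\ge cN$. Let $b$ range over a fixed nonempty symmetric set $\mathcal B\subset\{b\in\mathcal H:\|b\|\le T^{-1/2}\}$. Let the errors range over all centered laws, Gaussian or not, that satisfy Assumption 3.1(i)–(ii).*

*If $0$ is not in the weak closure of $\mathcal B$, some estimator has $\ell_F=O_p(1/N)$ uniformly. Otherwise, for every $N$, every estimator has $\ell_F\ge1/3$ with probability at least $1/2$ at some model.*

There is thus no intermediate case for a fixed class of curves. We now turn to the loadings. Let
$$\zeta^2=\theta_*^2+(\rho/N)^{2\kappa/(2\kappa+1)}.$$

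**Theorem 3.3.** *The minimax rate for $\ell_G$ over $\mathcal M_K(\theta_0)$ is $\zeta^2$, and (1) attains it. The lower bound holds even if $F$ is known and the errors are independent over time.*

**Theorem 3.4.** *Let $2\le T\le N$. Over all models that satisfy Assumption 3.3, the minimax rate for $\ell_G$ is*
$$(NT)^{-\kappa/(\kappa+1)}+(\rho/N)^{2\kappa/(2\kappa+1)}.$$
*It is attained by (1) with $\nu=\kappa$ and $\Delta=N$, where the first step uses a small fixed $\theta$.*

The best choice of $J$ in KK's bound gives no better than $\{(NT)^{-1}+\rho/N\}^{(\kappa-1)/\kappa}$. Theorem 3.4 improves both terms and shows that neither can be improved further. For $\kappa=2$ and $\rho=0$, the exponent of $NT$ moves from $1/2$ to $2/3$, and the exponent $4/5$ for independent curves is unattainable. By Proposition 3.1(b), for fixed $T$ FPPCA cannot get below the order $N^{-1/2}$, whatever the smoothness.

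### 3.3 Number of Factors

Fix $2\le\bar K<T$, and let $\theta_0$ be small enough for every $K\le\bar K$. Define
$$\widehat K=\#\{k:\sigma_k(\Pi_{\theta/4}Y)>\theta\sqrt{NT}/8\}.$$

**Theorem 3.5.** *Over $\bigcup_{1\le K\le\bar K}\mathcal M_K(\theta)$, we have $P(\widehat K\ne K)\le CR_F$. Conversely, if $\theta^2\le c(\theta_*^2+1/N)$, every estimator of $K$ errs with probability at least $0.3$ at some model in this class.*

The factors and their number therefore have the same threshold, up to constants. A long horizon is unnecessary if $\nu>0$ or $\Delta=o(N)$ and the instruments are strong.

## 4 Conclusion

In a panel of curves, weak cross-sectional dependence does not by itself make characteristics a substitute for a long time series. One must also limit the sharing of error curves or restrict the loading curves. In the latter case, projecting along the curve as well as on the characteristics gives the optimal rates in the classes studied here.

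Three limitations remain. Our rates assume $T\le N$. The estimators use known smoothness and a known bound on instrument strength. Finally, Theorems 3.1 and 3.3–3.5 concern a fixed grid. If the $X_i$ are drawn independently of each other and of the errors, centered functions of $X_i$ remove cross-covariances between units, and the rates may be faster.

## Appendix A Proofs for Section 3

Write $V=F/\sqrt T$ and $\widehat V=\widehat F/\sqrt T$.

### A.1 Proof of Proposition 3.1

**Part 1: claim (a).** For $k\ge0$, let block $k$ consist of the units $2^k\le i<2^{k+1}$, and put $m_k=2^{k^2}$. With independent standard normal $\xi$'s, give every unit in block $k$ the error
$$\eta_{kt}(r)=(\xi_{k,l,t}+\xi_{k,l,t-1})/2,\qquad l=\lceil m_kr\rceil.$$
The temporal covariance $Z$ is tridiagonal, with diagonal $1/2$ and off-diagonal $1/4$, so $\|Z\|_\infty\le1$. Within block $k$, the cross-covariance operator between dates $t$ and $s$ is $Z_{ts}/m_k$ times a projection of rank $m_k$. Since $2^k/m_k\le1$, Assumption 3.1 and (2) hold. The Schatten row sums are at most $2^km_k^{1/p-1}$, which is bounded for $p>1$. The process is Gaussian, stationary and 1-dependent.

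Let $1_k$ be the indicator of block $k$ in $\{1,\dots,N\}$, and let $\pi_{kk'}=1_k'P1_{k'}/N$. Then $|\pi_{kk'}|\le2^{(k+k')/2}/N$ and
$$N^{-1}(\varepsilon^*P\varepsilon)_{ts}=\sum_{k,k'}\pi_{kk'}\langle\eta_{kt},\eta_{k's}\rangle.$$
Each inner product has mean $Z_{ts}1\{k=k'\}$ and variance at most $1/\max(m_k,m_{k'})$. The sum therefore equals $\pi_NZ_{ts}$, where $\pi_N=\sum_k\pi_{kk}$, up to an error of order $N^{-1}(\sum_k2^{k/2}m_k^{-1/4})^2=O(1/N)$ in mean.

We have $P\succeq\mathbf{11}'/N$, and the last two nonempty blocks hold more than half of the units. Hence $1/8\le\pi_N\le1$. Also $PG=G$, and $\langle G,\varepsilon_t\rangle/N$ has variance at most $1/N$. Thus
$$A:=Y^*PY/N=FF'+\pi_NZ+o_p(1).$$

No sign vector is an eigenvector of $Z$. Indeed, the first row would force the eigenvalue into $\{1/4,3/4\}$, and the second row would force it into $\{0,1/2,1\}$. Put $\Psi(u)=(I-uu')Au$ for unit vectors $u$. Then
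$$|\Psi(\pm V)|=\pi_N|(I-VV')ZV|+o_p(1)\ge c+o_p(1),\qquad\Psi(\widehat V)=0.$$
The map $\Psi$ is $3\|A\|_\infty$-Lipschitz, so $\widehat V$ stays away from $\pm V$.

**Part 2: claim (b).** Let $\varepsilon_{it}(r)=N^{-1/4}\xi_{t,\lceil Nr\rceil}$ for all $i$. The left sides of (2) equal $N^{-1/2}$. In (3), only $t=s$ contributes and each covariance is at most $2/N$, so the left side is at most $2$.

Here $PY=Y$, so every row of $\widehat G$ is
$$V'\widehat V+T^{-1/2}N^{-1/4}\sum_t\xi_{t,\lceil Nr\rceil}\widehat V_t.$$
Its variance over $r$ is $T^{-1}N^{-1/2}\widehat V'\widehat\Sigma\widehat V$. The matrix $\widehat\Sigma$ is the sample covariance of $N$ standard normal vectors in $\mathbb R^T$, so it converges to $I_T$. As $\pm G$ is constant in $r$, this variance is a lower bound for $\ell_G$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1

**Part 1: upper bound.** Let $\Pi=\Pi_{\theta/4}$. Assumption 3.2(ii) gives $\|G-\Pi G\|\le\theta\sqrt N/2$, so $\sigma_K(\Pi G)\ge\theta\sqrt N/2$. Let $U_0$ contain the left singular vectors of $\Pi G$. By Lemma B.1, the event $\mathcal A=\{\|U_0^*\Gamma\|\le\theta\sqrt N/4\}$ satisfies $P(\mathcal A^c)\le C\rho/(N\theta^2)$. On $\mathcal A$,
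$$\sigma_K(\Pi\Lambda F')\ge\sqrt T\,\sigma_K(U_0^*\Pi\Lambda)\ge\theta\sqrt{NT}/4. \tag{5}$$

Condition on $\Gamma$, and let $U$ contain the left singular vectors of $\Pi\Lambda F'$. Assumption 3.1(i) gives $E\|U^*\Pi\varepsilon\|^2\le KT$. Lemma B.1 gives $E\|\Pi\varepsilon\|_\infty^4\le C(D(\theta)+T)^2$. Since $\ell_F\le2K$, Lemma B.2 yields
$$E\ell_F\le C\min\Big\{1,\ \frac1{N\theta^2}+\frac{(D(\theta)+T)^2}{(NT\theta^2)^2}\Big\}\le CR_F.$$

**Part 2: the term $1/(N\theta^2)$.** We use the elements $u_{jl}$ and $\bar h_k$ of Lemma B.4. Let $p_0,\dots,p_{T-1}$ be an orthonormal basis of $\mathbb R^T$, in which $p_0$ and $p_1$ are the normalized indicators of the odd and the even dates.

Set $n=T-K\ge1$ and $\Gamma=0$. Let factors $2,\dots,K$ be $\sqrt Tp_{n+1},\dots,\sqrt Tp_{T-1}$, with loadings $\theta\bar h_2,\dots,\theta\bar h_K$. The first factor is $\sqrt Tv$ for a unit vector $v\in\mathrm{span}(p_0,\dots,p_n)$. If $v'\tilde v\ge0$, the loss between the two corresponding factor matrices is $|v-\tilde v|^2$.

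Take $g_1=\theta\sqrt Nu_{11}$, and take the errors (9) with all $Z_{jl}=I/6$. For $\omega\in\{\pm1\}^n$, put
$$v_\omega=\sqrt{1-\delta^2}\,p_0+\frac\delta{\sqrt n}\sum_{j=1}^n\omega_jp_j,\qquad\delta^2=\min\Big\{\frac12,\frac1{N\theta^2}\Big\}.$$
The inner products of these vectors are nonnegative. The loss between two of them is therefore $4\delta^2d_H/n$, where $d_H$ is the Hamming distance.

The variables $\langle u_{11},Yp_j\rangle$, $1\le j\le n$, are sufficient for $\omega$. They are independent normal with variance $1/6$ and means $\theta\delta\sqrt{NT/n}\,\omega_j$. The squared means are at most $T/n\le K+1$. Lemma B.3(a) gives the lower bound $c\delta^2$.

**Part 3: the term involving $D(\theta)$.** Keep factors $2,\dots,K$ and their loadings. Put $\tau^2=300\theta^2N/D_0$, and choose $\vartheta\in(0,\pi/4]$ such that
$$\sin2\vartheta=\min\{1,1/(6\tau^2T)\}.$$
Define
$$v_\pm=p_0\cos\vartheta\pm p_1\sin\vartheta,\qquad S=p_0p_1'+p_1p_0',\qquad Z_\pm=\tfrac16I\mp\tfrac12\tau^2T\sin(2\vartheta)\,S.$$
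The eigenvalues of $Z_\pm$ lie in $[1/12,1/4]$. The entry $S_{ts}$ depends only on the parity of $t-s$, so $Z_\pm$ is Toeplitz. Its absolute row sums are bounded. The errors (9) with $Z_{jl}=Z_\pm$ are thus admissible, stationary, and satisfy (2).

Under hypothesis $\pm$, use these errors and the first factor $\sqrt Tv_\pm$. Draw $g_1=\sum b_{jl}u_{jl}$ with independent $b_{jl}\sim N(0,\tau^2)$. Averaged over this draw, the vectors $Y^*u_{jl}\in\mathbb R^T$ are independent centered Gaussian with covariance
$$\tau^2Tv_\pm v_\pm'+Z_\pm=\tau^2T(\cos^2\vartheta\,p_0p_0'+\sin^2\vartheta\,p_1p_1')+\tfrac16I.$$
This does not depend on the sign. The rest of $Y$ is the same nonrandom matrix under both hypotheses. Hence $Y$ has exactly the same law under both.

For every $n\ge1$, the Chernoff bound $P(\chi_n^2\le xn)\le(xe^{1-x})^{n/2}$ for $x<1$, together with Markov's inequality, gives
$$P(1\le300\chi_n^2/n\le3000)\ge0.8. \tag{6}$$
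With probability at least $0.8$, we therefore have $\theta^2N\le|b|^2\le3000\theta^2N$. In that case the model lies in $\mathcal M_K(\theta)$, by Lemma B.4. Finally, $v_+'v_-\ge0$ and
$$|v_+-v_-|^2\ge\sin^22\vartheta\ge c\min\{1,D(\theta)/(NT\theta^2)\}^2.$$
Lemma B.3(b) completes the proof of the theorem.

For the corollary, $D(\theta_0)\asymp1$ if $\nu>0$, and $D(\theta_0)\asymp\Delta$ if $\nu=0$. Part 1 with $\Pi=I$ gives the rate $1/N+1/T^2$ for ordinary PCA. ∎

### A.3 Proof of Theorem 3.2

Suppose that $0$ is not in the weak closure. Then some projection $Q$ of finite rank satisfies $\|Qb\|\ge c$ on $\mathcal B$. Apply PCA to $\Pi Y$, where $\Pi=(ww'/|w|^2)\otimes Q$. The signal has singular value at least $c\sqrt{NT}$, and $E\|\Pi\varepsilon\|^2\le T\,\mathrm{rank}\,Q$. Lemma B.2 gives $E\ell_F\le C/N$.

Otherwise, choose inductively $b_1,\dots,b_{2N}\in\mathcal B$ with $|\langle b_j,b_k\rangle|\le1/(2NT)$ for $j\ne k$. Their Gram matrix has norm at most $2/T$. Let $b$ and $\tilde b$ be independent, each equal to a uniformly chosen $b_j$ with a random sign. Their covariance operators have norm at most $1/(NT)$. Put $f_t=1$, $\tilde f_t=(-1)^t$, and
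$$Y=(w\otimes b)f'+(w\otimes\tilde b)\tilde f'.$$

Each summand is centered and has covariance norm at most $|w|^2T/(NT)\le1$. Each satisfies Assumption 3.1(ii), because $T\|b\|^2\le1$. Either summand can therefore be the error while the other is the signal. The loss between $f$ and $\tilde f$ is $2-2|f'\tilde f|/T\ge4/3$. Apply Lemma B.3(b) with prior mass one on the class. ∎

### A.4 Proof of Theorem 3.3

**Part 1: upper bound.** Let $\Pi=\Pi_\zeta$, let $\eta^2=\ell_F$, and let $O$ be the rotation in Lemma B.2. Then
$$\widehat G-GO=\Pi G(V'\widehat V-O)-(G-\Pi G)O+\Pi\Gamma V'\widehat V+\frac{\Pi\varepsilon VO}{\sqrt T}+\frac{\Pi\varepsilon(\widehat V-VO)}{\sqrt T}.$$
Since $\|V'\widehat V-O\|_\infty\le\eta^2/2$ and $\|G-\Pi G\|\le C\zeta\sqrt N$, we obtain
$$\ell_G\le C\Big\{\eta^4+\zeta^2+\frac{\|\Pi\Gamma\|^2}N+\frac{\|\Pi\varepsilon V\|^2}{NT}+\frac{\|\Pi\varepsilon\|_\infty^2}{NT}\eta^2\Big\}. \tag{7}$$

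By Lemma B.1, the third term has mean at most $C\rho\zeta^{-1/\kappa}/N\le C\zeta^2$. Because $\zeta\ge\theta_*$, the effective dimension of $\Pi$ in that lemma is at most $CD(\theta_*)=CNT\theta_*^2$. The fourth term is therefore $O_p(\theta_*^2)$, and $\|\Pi\varepsilon\|_\infty^2/(NT)=O_p(\theta_*^2+1/N)$.

Theorem 3.1 and the inequality $D(\theta_0)\le CD(\theta_*)$ give $\eta^2=O_p(\theta_*^2+1/N)$. The first and last terms of (7) are thus $O_p((\theta_*^2+1/N)^2)$, which is $O_p(\theta_*^2)$ by (4).

**Part 2: the term $\theta_*^2$.** Construct the elements of Lemma B.4 for $\theta=\theta_0\theta_*$. Take any known $F$, $\Gamma=0$, and the errors (9) with all $Z_{jl}=I/6$. Let $g_k=\theta_0\bar h_k$ for $k\ge2$, and
$$g_1=\theta_0\bar h_1+\beta\sum_{j,l}\omega_{jl}u_{jl},\qquad\beta^2=\theta^2N/D_0,\qquad\omega_{jl}=\pm1. \tag{8}$$
These models lie in $\mathcal M_K(\theta_0)$. For two sign arrays, $G_\omega^*G_{\tilde\omega}$ is diagonal with nonnegative entries. The identity is therefore an optimal rotation, and the loss between them is $4\theta^2d_H/D_0$.

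With $F_1$ the first column of $F$, the sufficient statistics are
$$\langle u_{jl},YF_1\rangle/T\sim N(\beta\omega_{jl},1/(6T)),$$
and they are independent. We have $D_0\ge cD(\theta)\ge cNT\theta_*^2$, so $\beta^2T\le C$. Lemma B.3(a) gives the lower bound $c\theta_*^2$.

**Part 3: the term involving $\rho$.** Put $z=(\rho/N)^{\kappa/(2\kappa+1)}$. We may assume that $z>\theta_*$, so $z^{-1/\kappa}\le N$ by (4). Construct the elements of Lemma B.4 for $\theta=\theta_0z$ and $\Delta=1$. Then $m_0=1$ and $D_0\ge cz^{-1/\kappa}$.

Use the loadings (8), $\varepsilon=0$, and $\gamma_{i1}=\frac12\sqrt\rho\,\xi_ie_1$ with independent standard normal $\xi_i$. The other columns of $\Gamma$ vanish. Assumption 3.2(iii) holds because $|e_1(r)|\le2$.

The sufficient statistics are now independent $N(\beta\omega_{j1},\rho/4)$ variables, and $\beta^2\le CNz^{2+1/\kappa}=C\rho$. Lemma B.3(a) gives the lower bound $cz^2$. ∎

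### A.5 Proof of Theorem 3.4

With $\nu=\kappa$, $\Delta=N$ and $T\le N$, we have $\theta_*^2=(NT)^{-\kappa/(\kappa+1)}$.

**Part 1: upper bound.** Taylor's theorem gives Assumption 3.2(ii) up to a constant. Lemma B.5 bounds the kernel of $\Pi=P_J\otimes Q_m$ by $CJm/N$. Also $|Ef_tf_s|\le1$, by stationarity and the normalization of $F$. Integrating the kernel against the covariances in (2) yields
$$E\|\Pi\varepsilon_t\|^2\le CJm,\qquad E\|\Pi\varepsilon V\|^2\le CJm.$$

In the first step, $J$ and $m$ are bounded, and (5) holds outside an event of probability $O(1/N)$. The last bound in Lemma B.2 then gives $\eta^2=O_p(1/N)$.

In the second step, $J=m=\lceil\zeta^{-1/\kappa}\rceil$. Inequality (7) and the bound $\|\Pi\varepsilon\|_\infty^2\le\|\Pi\varepsilon\|^2=O_p(J^2T)$ give
$$\ell_G=O_p\Big(\frac1{N^2}+\zeta^2+\frac{J\rho}N+\frac{J^2}{NT}+\frac{J^2}{N^2}\Big)=O_p(\zeta^2).$$

**Part 2: lower bound.** Use Parts 2 and 3 of Section A.4. Let the $f_t$ be independent random signs, and reveal them to the estimator. It remains to verify Assumption 3.3.

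We have $\theta_0^2\le\|G\|^2/N\le2\theta_0^2$. The perturbation in (8) consists of disjoint smooth bumps of height at most $4\theta$. They are dilated by factors of at most $2(\theta_0/\theta)^{1/\kappa}$. Hence $g$ has a bounded Hölder norm of order $\kappa$.

The bumps vanish near $x=0$ and $x=1$, so the even periodic extension in $x$ is equally smooth. Its cosine coefficients are $O(j^{-\kappa})$. The squared uniform error is therefore $O(J^{2-2\kappa})=O(J^{-\kappa})$.

The errors are either zero, or Gaussian and independent over time with bounded pointwise variance. Lemma B.4 gives (2). For (3), write $c_{iq}$ for the covariance kernel, so that $|c_{iq}|\le3D_0/N$. Only $t=s$ contributes, and the covariance equals
$$c_{ii}(r_1,r_1)c_{qq'}(r_2,r_2)+c_{iq'}(r_1,r_2)c_{qi}(r_2,r_1).$$
It vanishes unless $q$ and $q'$ lie in the support of the same $w_j$. There are at most $2N^2/J_0$ such pairs. The left side of (3) is thus at most $36J_0m_0^2/N$. Since $T\le N$ and $\kappa\ge2$,
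$$J_0,\,m_0\le\theta_*^{-1/\kappa}=(NT)^{1/(2\kappa+2)}\le N^{1/3}.$$
So (3) holds with $M=36$. ∎

### A.6 Proof of Theorem 3.5

If (5) holds and $\|\Pi_{\theta/4}\varepsilon\|_\infty<\theta\sqrt{NT}/8$, then Weyl's inequality gives $\widehat K=K$. By Part 1 of Section A.2 and Markov's inequality, this fails with probability at most $CR_F$.

For the converse, start from one factor $\sqrt Tp_1$ with loading $\theta\bar h_1$, and add a Gaussian matrix $W$. We choose $W$ so that it can be read either as an admissible error or as a second factor.

If $\theta/\theta_*$ is small, take
$$W=\Big(\sum b_{jl}u_{jl}\Big)\sqrt Tp_0',$$
with $b$ and $\tau$ as in Part 3 of Section A.2. This has the form (9) with $Z_{jl}=\tau^2Tp_0p_0'$. Moreover, $\tau^2T\le C\theta^2/\theta_*^2\le1/4$.

If $N\theta^2$ is small, take
$$W=\tau u_{11}z',\qquad z\sim N(0,I-p_1p_1'),\qquad\tau^2=300\theta^2NT/(T-1)\le1/4.$$
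This also has the form (9). As a factor term, it has factor $\sqrt Tz/|z|$ and loading $\tau|z|u_{11}/\sqrt T$.

In both cases, reading $W$ as an error gives a model in $\mathcal M_1(\theta)$. By (6), reading it as a factor gives a noiseless model in $\mathcal M_2(\theta)$ with probability at least $0.8$. Apply Lemma B.3(b) with the zero-one loss. ∎

## Appendix B Technical Lemmas

**Lemma B.1.** *Let $\Pi=P_J\otimes Q_m$ and $D=\min\{N,J\Delta,Jm\}$. Under Assumption 3.1, for every unit $a\in\mathbb R^T$,*
$$E\|\Pi\varepsilon a\|^2\le CD,\qquad E\|\Pi\varepsilon\|_\infty^4\le C(D+T)^2.$$
*Under the inequality in Assumption 3.2(iii), $E\|\Pi\Gamma\|^2\le CJ\rho$, and $E\|U^*\Gamma\|^2\le K^2\rho$ for every nonrandom $U$ with $K$ orthonormal columns.*

*Proof.* Conditions (ii), (iii) and (i) of Assumption 3.1 bound $E\|\Pi\varepsilon a\|^2$ by $N$, by $\Delta\,\mathrm{rank}\,P_J$, and by $\mathrm{rank}\,\Pi$, respectively. The covariance of $\Pi\varepsilon a$ has norm at most one. Gaussian concentration therefore gives
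$$P(\|\Pi\varepsilon a\|>\sqrt{CD}+x)\le e^{-x^2/2}.$$
The operator norm is at most twice the maximum over a $1/2$-net of the unit sphere, which can be taken to have at most $5^T$ points. A union bound and integration give the fourth moment.

By Schur's test, each column of $\Gamma$ has a covariance operator of norm at most $\rho$. The same test bounds the norm of the matrix $(E\langle\gamma_{ik},\gamma_{qk}\rangle)_{i,q}$ by $\rho$. These two facts give the claims about $\Gamma$. ∎

**Lemma B.2.** *Let $M$ have rank $K$, singular vectors $U$ and $V$, and $\lambda=\sigma_K(M)$. Let $\widehat V$ contain the $K$ leading right singular vectors of $M+W$. Let $O$ minimize $\eta=\|\widehat V-VO\|$. Then $\|V'\widehat V-O\|_\infty\le\eta^2/2$, and*
$$\eta\le\sqrt{2K}\min\Big\{1,\ \frac{2\|U^*W\|_\infty}\lambda+\frac{4\|W\|_\infty^2}{\lambda^2}\Big\}\le\frac{6\sqrt{2K}\,\|W\|_\infty}\lambda.$$

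*Proof.* Let $\cos\vartheta_k$ be the singular values of $V'\widehat V$. The optimal $O$ is its polar factor, and $\eta^2=2\sum_k(1-\cos\vartheta_k)$. This proves the first claim and gives $\eta\le\sqrt{2K}\|(I-VV')\widehat V\|_\infty$.

We may assume that $\|W\|_\infty\le\lambda/2$, since otherwise the minimum equals one. Let $\widehat U$ and $\widehat S$ hold the leading left singular vectors and singular values of $M+W$. Then $\widehat S\succeq(\lambda/2)I$, and
$$(I-UU^*)\widehat U\widehat S=(I-UU^*)W\widehat V,\qquad(I-VV')\widehat V\widehat S=(I-VV')W^*\widehat U.$$
The first identity gives $\|(I-UU^*)\widehat U\|_\infty\le2\|W\|_\infty/\lambda$. Hence
$$\|W^*\widehat U\|_\infty\le\|U^*W\|_\infty+2\|W\|_\infty^2/\lambda.$$
Insert this bound in the second identity. ∎

**Lemma B.3.** *Consider a loss whose square root satisfies the triangle inequality.*

*(a) Let models be indexed by $\omega\in\{\pm1\}^n$, with sufficient statistic $N(\mu\omega,I_n)$, where $|\mu|\le C$. Suppose that the loss between two models is at least $\delta^2d_H/n$. Then every estimator has loss at least $c\delta^2$, with probability at least $c$, at some $\omega$.*

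*(b) Suppose that two priors give the same law to the data, and each gives mass at least $1-\epsilon$ to a class. Suppose that the target is constant under each prior, with loss $\delta^2$ between the two values. Then every estimator has loss at least $\delta^2/4$, with probability at least $1/2-\epsilon$, at some member of the class.*

*Proof.* For (a), let $\widehat\omega$ index the target nearest to the estimate. The loss is at least $\delta^2d_H(\widehat\omega,\omega)/(4n)$. Under the uniform prior, each coordinate of $\widehat\omega$ is wrong with probability at least $\pi=P(N(0,1)>C)$. Hence $d_H/n\ge\pi/2$ with probability at least $\pi/2$.

For (b), the estimate has loss at least $\delta^2/4$ from one of the two values. Under the common law, one of these two events has probability at least $1/2$. Remove the prior mass outside the class. ∎

We now construct the elements used in the lower bounds. Fix a smooth $\varphi$, supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Fix smooth orthonormal $h_1,\dots,h_K$ supported in $(1/2,1)$, and put $\bar h_k=\mathbf 1\otimes h_k$. For $\theta\le\theta_0$, let
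$$J_0=\big\lfloor\min\{N/2,(\theta_0/\theta)^{1/\kappa}\}\big\rfloor,\qquad m_0=\big\lfloor\min\{N/J_0,\Delta,(\theta_0/\theta)^{1/\nu}\}\big\rfloor,$$
omitting the last entry if $\nu=0$. Then $D_0=J_0m_0$ satisfies $cD(\theta)\le D_0\le N$.

For $j\le J_0$ and $l\le m_0$, let $w_j\in\mathbb R^N$ and $e_l\in\mathcal H$ be the unit vectors proportional to $(\varphi(J_0X_i-j+1))_i$ and $\varphi(2m_0r-l+1)$. The normalizing factors are at most $2\sqrt{J_0/N}$ and $2\sqrt{m_0}$. Each $w_j$ has at most $2N/J_0$ nonzero entries. The elements $u_{jl}=w_j\otimes e_l$ are orthonormal and orthogonal to every $\bar h_k$.

**Lemma B.4.** *The following hold if $\theta_0=\theta_0(K,\kappa,\nu)$ is small enough.*

*(a) Suppose that each column of $G$ has the form $\alpha\bar h_k+\sum b_{jl}u_{jl}$, with $|\alpha|\le\theta_0$ and $|b|^2\le3000\theta^2N$. Then $\|G\|^2\le N$ and Assumption 3.2(ii) holds.*

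*(b) Let $z_{jl}\sim N(0,Z_{jl})$ be independent, with $0\preceq Z_{jl}\preceq I_T/4$. Then*
$$\varepsilon=\sum_{j,l}u_{jl}z_{jl}' \tag{9}$$
*satisfies Assumption 3.1. If all $Z_{jl}$ equal $Z$, then also*
$$\sum_q\iint|E\varepsilon_{it}(r_1)\varepsilon_{qs}(r_2)|\le\sqrt2\,|Z_{ts}|.$$

*Proof.* For (a), let $g=\sum b_{jl}u_{jl}$. We claim that
$$\|g-P_Jg\|\le C|b|(J_0/J)^\kappa,\qquad\|g-Q_mg\|\le C|b|(m_0/m)^\nu.$$
The first bound is trivial if $J\le J_0$. Otherwise, fix $l$. On each of the $J$ intervals, the Taylor remainder of $\sum_jb_{jl}w_j$ is at most $C(J_0/J)^{d+1}\sqrt{J_0/N}$ times the largest $|b_{jl}|$ among the bumps meeting that interval. An interval holds at most $2N/J$ grid points, and a bump meets at most $3J/J_0$ intervals. Squaring and summing proves the first bound. The second follows in the same way, with integrals in place of sums.

By the choice of $J_0$ and $m_0$, these bounds are at most $C\theta_0\sqrt NJ^{-\kappa}$ and $C\theta_0\sqrt Nm^{-\nu}$. Here $C$ does not depend on $\theta_0$. Moreover, $P_J\bar h_k=\bar h_k$ and $\|\bar h_k-Q_m\bar h_k\|\le C\sqrt Nm^{-\nu}$. Take $\theta_0$ small.

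For (b), Assumption 3.1(i) follows from orthonormality. The left side of (ii) is at most $\frac14m_0\cdot4J_0/N\le1$. The left side of (iii) is at most $\frac14m_0\sum_j(w'w_j)^2\le\Delta|w|^2$. If $i$ lies in the support of $w_j$, the last expression in the lemma is at most
$$|Z_{ts}|\,|w_{ji}|\sum_q|w_{jq}|\sum_l\Big(\int|e_l|\Big)^2\le|Z_{ts}|\cdot2\sqrt{\frac{J_0}N}\cdot\sqrt{\frac{2N}{J_0}}\cdot\frac12.$$
For other $i$, it is zero. ∎

**Lemma B.5.** *For $J\le N$ and $m<\infty$, the kernels satisfy $|P_J(i,q)|\le CJ/N$ and $|Q_m(r_1,r_2)|\le Cm$.*

*Proof.* The bound for $Q_m$ follows by rescaling Legendre polynomials. For $P_J$, each interval contains $n\ge N/(2J)$ equally spaced points. Markov's polynomial inequality bounds the derivative of a polynomial $p$ of degree $d$ by $2d^2\max|p|$ divided by the length of the interval. Hence $|p|\ge\frac12\max|p|$ on a subinterval of relative length $1/(4d^2)$.

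For large $n$, this gives $P_J(i,i)=\sup_pp(X_i)^2/\sum_qp(X_q)^2\le C/n$. For bounded $n$, use $P_J(i,i)\le1$. The Cauchy–Schwarz inequality bounds the remaining entries. ∎
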